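# Circulant Binary Embedding: A Single Random Convolution Is Provably Bit-Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the circulant binary embedding of Yu, Kumar, Gong and Chang. It hashes a vector in $\mathbb R^n$ by flipping its signs at random, convolving with one Gaussian vector, and keeping the signs of $m$ outputs. Whether this map preserves angles with as few bits as a dense Gaussian matrix has been an open problem. We show that it does. With randomly selected outputs, the optimal $m=O(\delta^{-2}\log N)$ bits preserve all angles among $N$ arbitrary points up to error $\delta$, provided that $n$ exceeds $m$ by a polylogarithmic factor, which zero padding can always ensure. For every fixed set of outputs, the same bound holds up to a factor $\log^9 n$. No spreadness assumption, preconditioner or dither is needed. We also prove the $O(1/m)$ variance bound conjectured by Dirksen and Stollenwerk. The main tool is a chaining argument in which the Gaussian vector is revealed gradually, so that its hidden part smooths the sign function at every scale.

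## 1 Introduction

Binary embeddings represent high-dimensional vectors by short bit strings whose Hamming distances approximate the angles between the vectors. They are used in similarity search [3], one-bit compressed sensing [14], and as inexpensive layers of neural networks [4]. Appendix A surveys the known constructions.

A typical embedding has two stages: a random linear map and a coordinate-wise sign. With a dense Gaussian matrix, $m=O(\delta^{-2}\log N)$ bits preserve the angles among $N$ points up to error $\delta$, and this order is optimal for data-oblivious maps [23]. The matrix, however, costs $O(mn)$ time and memory. Yu et al. [25] replaced it by $m$ rows of a Gaussian circulant matrix with random column signs. This reduces the cost to $O(n\log n)$ time and $O(n)$ memory, with no visible loss of accuracy in their experiments. The observation has been hard to explain, because all bits share one Gaussian vector and the sign function is discontinuous. Existing guarantees assume well-spread data or add a preconditioner, and they lose a factor of $\log N$ or $1/\delta$ [17, 24]. Dirksen and Stollenwerk [7] state the optimal bit complexity of this map as an open problem, and note that even the variance of a single Hamming distance was not understood.

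In this paper, we analyze the unmodified map on arbitrary data. First, we show that every fixed set of $m$ rows gives the Gaussian error $\sqrt{\log N/m}$ up to a power of $\log n$. Second, we show that randomly selected rows attain the optimal number of bits with no logarithmic loss, as long as $m\le cn/\log^9 n$. Third, we prove the variance conjecture of [7] for every set of rows. We also show that the dependence on the failure probability in our fixed-row bound cannot be avoided. The first two results follow from a concentration theorem for general bounded nonlinearities, which also applies to circulant random features.

Section 2 states the problem and Section 3 describes the idea behind the proof. Section 4 gives the guarantees for fixed rows, and Section 5 treats random rows. Section 6 discusses the results and their limitations. All proofs of the new results are in the Appendix.

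**Notations.** The unit sphere and unit ball of $\mathbb R^n$ are $\mathbb S^{n-1}$ and $\mathbb B_2^n$. We write $\mathcal D_H$ for the normalized Hamming distance and $\mathcal D_G(x,y)=\arccos\langle x,y\rangle/\pi$ for the normalized geodesic distance. We set $\operatorname{sign}(0)=1$. Coordinates are indexed by $\mathbb Z_n$, and
$$(u*h)_i=\sum_k u_kh_{i-k},\qquad \hat u(\omega)=\sum_k u_ke^{-2\pi\sqrt{-1}\,\omega k/n},\qquad \frac1n\sum_\omega|\hat u(\omega)|^2=\|u\|_2^2 .$$
Both operations act column-wise on $U\in\mathbb R^{n\times2}$, and we regard $(U*h)_i\in\mathbb R^2$ and $\hat U(\omega)\in\mathbb C^2$ as column vectors. For a positive definite $\Sigma\in\mathbb R^{2\times 2}$, put $|z|_\Sigma^2=z^*\Sigma^{-1}z$. The letter $\gamma$ denotes a standard Gaussian vector of the appropriate dimension, and $C,c$ are positive absolute constants that may change between lines. For a failure probability $\eta\in(0,1/2]$, we abbreviate
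$$\Lambda=\log(8n),\qquad L_{n,\eta}=\Lambda^6\big(\Lambda^3+\log(1/\eta)\big).$$

## 2 Circulant Embedding Problem

We measure the quality of a binary code by its worst additive error.

**Definition 2.1.** The *distortion* of a map $\phi:\mathbb S^{n-1}\to\{-1,1\}^m$ on $T\subseteq\mathbb S^{n-1}$ is
$$\sup_{x,y\in T}\big|\mathcal D_H(\phi(x),\phi(y))-\mathcal D_G(x,y)\big|.$$

The benchmark is $\phi(x)=\operatorname{sign}(Gx)$, where $G\in\mathbb R^{m\times n}$ has independent standard normal entries. Its bits are independent, so Hoeffding's inequality shows that, with probability at least $1-\eta$, its distortion on $N$ points is at most
$$\sqrt{\frac{\log(N^2/\eta)}{2m}}.\tag{1}$$

**Definition 2.2 (Circulant binary embedding [25]).** Let $g\in\mathbb R^n$ be a standard Gaussian vector, and let $D$ be an independent diagonal matrix of independent uniform signs. Put $Ax=g*(Dx)$. For $I\subseteq\mathbb Z_n$ with $|I|=m$, define
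$$\phi_I(x)=\big(\operatorname{sign}(Ax)_i\big)_{i\in I}.$$

The vector $Ax$ is computed by the fast Fourier transform. The set $I$ consists of consecutive indices in [24, 25], and is drawn uniformly at random in the main results of [7, 17]. The signs $D$ are necessary: without them there are two-point sets on which the map fails for every $I$ [7].

The *circulant embedding problem* asks whether $\phi_I$ has distortion at most $\delta$ on an arbitrary set of $N$ points when $m=O(\delta^{-2}\log N)$, as in (1).

## 3 Gradual Revealing Main Idea

Each row of $A$ is a standard Gaussian vector. The mean of each bit comparison is therefore given by the following classical identity (see [10, Lemma 3.2]).

**Lemma 3.1 (Grothendieck's Identity).** *For $x,y\in\mathbb S^{n-1}$,*
$$\mathbb P\{\operatorname{sign}\langle\gamma,x\rangle\ne\operatorname{sign}\langle\gamma,y\rangle\}=\mathcal D_G(x,y).$$

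The difficulty is concentration, which we first discuss informally. If the power spectrum of $Dx$ has height $K$, then $m$ coordinates of $Ax$ can behave like only $m/K$ independent samples. Among $N$ points, some may have $K$ of order $\log N$. A union bound then asks for $\delta^{-2}\log^2N$ bits.

This union bound is wasteful, because there are few different spectra at a coarse resolution. The property that we need, and that the random signs provide, is the following.

**Definition 3.1 (Regular family).** Let $s\ge1$. A finite family $(U_p)_{p\in P}$ of real $n\times2$ matrices with columns in $\mathbb B_2^n$ is *$s$-regular* if $\log|P|\le s$ and every vector $u$ of the form $U_pa$ or $(U_p-U_q)a$, with $p,q\in P$ and $a\in\mathbb R^2$, can be written as
$$u=u'+u'',\qquad \|u'\|_1\le\sqrt s\,\|u\|_2,\qquad \|\widehat{u''}\|_\infty\le3\sqrt\Lambda\,\|u\|_2 .\tag{2}$$

Up to logarithms, about $s/K$ bits describe the spectrum of a unit vector satisfying (2) to accuracy $\sqrt K$. This matches the $m/K$ effective samples, and the same balance underlies the restricted isometry property of circulant matrices [15]. To exploit it, one needs a smooth statistic. Smoothing the sign function once at scale $\delta$ would cost extra powers of $1/\delta$.

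We let $g$ do the smoothing. We reveal it in $O(\log n)$ rounds, and each round halves the hidden variance at the frequencies where the spectrum is currently largest. Averaging over the hidden part convolves the nonlinearity with a Gaussian of some covariance $\Sigma$. In the norm $|\cdot|_\Sigma$, the smoothed function has bounded derivatives, however small $\Sigma$ is. Since (2) is scale invariant and applies to differences, spectra can be counted in the same norm. The balance between description length and effective sample size then holds in every round.

## 4 Consistency of Circulant and Gaussian Embeddings

For $T\subseteq\mathbb B_2^n$, let $N(T)$ be the smallest size of a subset of $T$ that lies within Euclidean distance $n^{-2}$ of every point of $T$. In particular, $N(T)\le|T|$. We begin with a general nonlinearity.

**Theorem 4.1.** *Let $T\subseteq\mathbb B_2^n$ and $N=N(T)$. Fix $I\subseteq\mathbb Z_n$ with $|I|=m$, and let $f:\mathbb R^2\to[0,1]$ be $n$-Lipschitz. With probability at least $1-\eta$, for all $x,y\in T$,*
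$$\Big|\frac1m\sum_{i\in I}f\big((Ax)_i,(Ay)_i\big)-\mathbb E f\big(\langle\gamma,x\rangle,\langle\gamma,y\rangle\big)\Big|\le C\sqrt{\frac{L_{n,\eta}\log(N/\eta)}{m}}.$$

The Lipschitz constant may be as large as $n$ at no polynomial cost. This is what allows us to pass to the sign function.

**Theorem 4.2.** *Let $T\subseteq\mathbb S^{n-1}$ and $N=N(T)$. Fix $I\subseteq\mathbb Z_n$ with $|I|=m$. With probability at least $1-\eta$, the distortion of $\phi_I$ on $T$ is at most*
$$C\sqrt{\frac{L_{n,\eta}\log(N/\eta)}{m}}.$$

**Corollary 4.1.** *For any $N\ge2$ points on $\mathbb S^{n-1}$ and any fixed set of $m$ rows, the distortion is at most $\delta$ with probability at least $0.99$ whenever*
$$m\ge C\delta^{-2}\log N\,\log^9(8n).$$

These statements place no condition on the coordinates of the points or on the angles between them. They also cover infinite sets. For example, the $k$-sparse unit vectors satisfy $\log N(T)\le Ck\Lambda$, so $C\delta^{-2}k\Lambda^{10}$ rows embed all of them at once. This set is invariant under sign changes, so $D$ can be omitted in that case.

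### 4.1 Variance and Confidence

For a uniformly random $I$, Dirksen and Stollenwerk [7] bounded the variance of a single Hamming distance by $C(1/m+1/\sqrt n)$, and conjectured that the second term can be removed. This is true for every set of rows.

**Proposition 4.1.** *Let $x,y\in\mathbb S^{n-1}$ and $\alpha=\mathcal D_G(x,y)$. For every $I$ of size $m$, fixed or drawn independently of $(g,D)$,*
$$\operatorname{Var}\,\mathcal D_H(\phi_I(x),\phi_I(y))\le\frac{9\alpha(1-\alpha)}{m}.$$

For very small $\eta$, Theorem 4.2 requires $m$ to grow like $\log(N/\eta)\log(1/\eta)$, while (1) involves only $\log(N/\eta)$. With consecutive rows, this difference is real.

**Proposition 4.2.** *Let $I=\{0,\dots,m-1\}$, and let $1\le k\le n/4$ be an integer.*

*(a) There is a two-point set on which $\phi_I$ has distortion at least $1/2$ with probability at least $e^{-C(k+m/k)}$.*

*(b) There is a set of $2^{2k+1}$ points on which the same happens with probability at least $e^{-C(1+m/k)}$.*

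Suppose that $n$ is large, $\eta$ is small and $\delta<1/2$. Part (a) with $k=\lceil\sqrt m\rceil$ forces $m\ge c\log^2(1/\eta)$, and part (b) forces $m\ge c\log N\log(1/\eta)$. Thus consecutive rows need order $\log^2N$ bits for failure probability $1/N$. By Corollary 4.1, the dependence on $\log N$ is linear for constant failure probability.

## 5 Randomly Subsampled Embedding

Selecting the rows at random moves every logarithmic loss into a term that depends on $n$ and not on $m$.

**Theorem 5.1.** *Let $T\subseteq\mathbb S^{n-1}$ have $N\ge2$ points. Let $I$ be a uniformly random $m$-element subset of $\mathbb Z_n$, independent of $(g,D)$. With probability at least $1-\eta$, the distortion of $\phi_I$ on $T$ is at most*
$$\sqrt{\frac{\log(2N^2/\eta)}{2m}}+C\sqrt{\frac{L_{n,\eta}\log(N/\eta)}{n}}.$$

**Corollary 5.1.** *Let $\delta\in(0,1)$ and suppose that $n\ge C\delta^{-2}L_{n,\eta}\log(N/\eta)$. Then*
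$$m=\big\lceil2\delta^{-2}\log(2N^2/\eta)\big\rceil$$
*random rows give distortion at most $\delta$ with probability at least $1-\eta$.*

The first term in Theorem 5.1 is the Gaussian bound (1) with $\eta/2$ in place of $\eta$. For constant $\eta$, the corollary covers $\log N\le c\delta^2n/\log^9(8n)$. Up to the logarithmic factor, this is the entire range in which the optimal number of bits is at most $n$. If $n$ is too small, one can append zeros to the data until the condition holds. This preserves all angles and the number of bits, and the new dimension is at most $m\operatorname{polylog}(m/\eta)$.

## 6 Concluding Discussion

**Relation to Other Fast Designs.** Earlier fast embeddings with the optimal number of bits change the map to make it easier to analyze. They add a dimension reduction step, replace the Hamming distance by a median, or use a second convolution and random thresholds [6, 7, 23]. Theorem 5.1 shows that none of these changes is needed for angles.

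**Circulant Random Features.** Taking $f(z)=\sigma(z_1)\sigma(z_2)$ in Theorem 4.1, for a $[0,1]$-valued and $(n/2)$-Lipschitz activation $\sigma$, gives a uniform approximation of the associated kernel by circulant features. The rate is that of independent features up to logarithms, even when $\sigma$ oscillates rapidly.

In summary, one random convolution preserves angles as accurately as a dense Gaussian matrix in almost the whole parameter range. The analysis has two limitations. We do not know whether the power of $\log n$ can be removed for fixed rows, or for random rows without padding when $m$ is close to $n$, and we have not optimized its exponent. The proof also uses the fact that $g$ is Gaussian, so it does not cover a Rademacher generator.

# Appendix

## A An Overview of Fast Binary Embeddings

**Circulant Embeddings.** Yu et al. [24] proved a guarantee with about $\delta^{-2}\log^2N$ bits for points with small $\ell_\infty$ norms. Oymak, Thrampoulidis and Hassibi [17] added a randomized Hadamard preconditioner. They obtained $m=O(\delta^{-3}\log N)$ for arbitrary sets with $\log N\le c\delta^2n^{1/3}/\log n$. Dirksen and Stollenwerk [7] proved the variance bound quoted in Section 4.1. These are the closest earlier results.

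**Modified Constructions.** A fast Johnson–Lindenstrauss transform followed by a dense Gaussian embedding is bit-optimal, and runs in time $O(n\log n)$ when $\log N\le c\delta^2\sqrt n$. A median of block-wise Hamming distances extends this range somewhat [7, 23]. Huynh and Saab [13] use noise shaping and a different decoder. Dirksen, Mendelson and Stollenwerk [6] embed Euclidean distances with a double circulant matrix and uniform random thresholds. The thresholds reduce their problem to the concentration of an $\ell_1$ norm. Recent work on other fast transforms concerns quantization error [2], one-bit estimators [20] and linear dimension reduction [21].

**Techniques.** Covering in the Fourier supremum norm by Maurey's method is a standard part of restricted isometry proofs [15, 19]. Splitting a randomly signed vector into a compressible part and a diffuse part is in the spirit of Krahmer and Ward [16]. Our revealing schedule resembles stochastic localization [8] and the reweighting of high-leverage rows in [5]. The use of random rows to remove logarithmic factors follows [6]. Proposition 4.1 rests on a classical Hermite expansion argument (see [1]). Proposition 4.2 is a binary analogue of the lower bound of Freksen and Larsen [9] for linear circulant embeddings.

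## B Proof of Theorem 4.1

### B.1 Auxiliary Lemmas

We use two published inequalities.

**Lemma B.1 (Talagrand's Inequality [22]).** *If $\varepsilon$ is uniform on $\{-1,1\}^n$ and $\mathcal K\subseteq\mathbb R^n$ is closed and convex, then for all $r>0$,*
$$\mathbb P\{\varepsilon\in\mathcal K\}\,\mathbb P\{\operatorname{dist}(\varepsilon,\mathcal K)>r\}\le e^{-r^2/16}.$$

**Lemma B.2 (Maurey–Pisier Inequality [18]).** *If $h$ is a Lipschitz function and $t\ge2$, then*
$$\|h(\gamma)-\mathbb Eh(\gamma)\|_{L_t}\le C\sqrt t\,\big\|\,\|\nabla h(\gamma)\|_2\big\|_{L_t}.$$

The next lemma is the only place in the proof of Theorem 4.1 where the randomness of $D$ is used.

**Lemma B.3.** *Let $T_0\subseteq\mathbb B_2^n$ have $N$ points. With probability at least $1-\eta/3$, the family $U_{(x,y)}=[Dx,\ Dy]$, indexed by $T_0\times T_0$, is $s$-regular with $s=32\log(24N^4/\eta)$.*

*Proof.* Let $\varepsilon$ be the diagonal of $D$, and let $\odot$ denote the entry-wise product. For a unit vector $z$, consider the closed convex set
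$$\mathcal K=\big\{\xi\in\mathbb R^n:\ \|\widehat{z\odot\xi}\|_\infty\le2\sqrt\Lambda\big\}.$$
The real and imaginary parts of $\widehat{z\odot\varepsilon}$ form $2n$ Rademacher sums of variance at most one. Each exceeds $\sqrt{2\Lambda}$ in absolute value with probability at most $1/(4n)$. Hence $\mathbb P\{\varepsilon\in\mathcal K\}\ge1/2$.

By Lemma B.1, with probability at least $1-2e^{-t}$ we have $\varepsilon=h+\xi$ with $\|h\|_2\le4\sqrt t$ and $\xi\in\mathcal K$. Then
$$Dz=z\odot h+z\odot\xi,\qquad\|z\odot h\|_1\le4\sqrt t,\qquad\|\widehat{z\odot\xi}\|_\infty\le2\sqrt\Lambda,$$
where the $\ell_1$ bound is the Cauchy–Schwarz inequality.

Apply this with $t=\log(24N^4/\eta)$ to fixed orthonormal bases of the column spaces of all matrices $[x,\ y]$ and $[x-x',\ y-y']$ with $x,y,x',y'\in T_0$. There are at most $4N^4$ basis vectors, so the failure probability is at most $\eta/3$. Passing from a basis to an arbitrary vector in its span costs a factor $\sqrt2$, which gives (2). Finally, $\log N^2\le s$. ∎

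**Lemma B.4.** *Consider at most $e^s$ vectors of norm at most $R$, each satisfying (2). For every $r>0$, they can be partitioned into at most $\exp(Cs\Lambda^2R^2/r^2)$ classes such that $\|\hat u_1-\hat u_2\|_\infty\le r$ within each class.*

*Proof.* If $r<12\sqrt\Lambda R$, use singletons, since then $s\le144s\Lambda R^2/r^2$. Otherwise $\|\widehat{u''}\|_\infty\le r/4$. It then suffices to approximate every $u'$ within $r/4$, in the Fourier supremum norm, by a member of a small set. If $r\ge4\sqrt sR$, the zero vector does this.

In the remaining case, write $u'$ as the mean of a random vector with values in $\{0\}\cup\{\pm\sqrt sR\,e_i:i\in\mathbb Z_n\}$. Average $k=\lceil128s\Lambda R^2/r^2\rceil$ independent copies. By Hoeffding's inequality, the real or imaginary part of some Fourier coefficient deviates from its mean by more than $r/8$ with probability at most
$$4n\exp\big(-kr^2/(128sR^2)\big)\le1/2 .$$
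So some average is within $r/4$ of $u'$. There are at most $(2n+1)^k$ averages, and $k\le Cs\Lambda R^2/r^2$ because $r<4\sqrt sR$. ∎

For a positive semidefinite $\Sigma$, define $f_\Sigma(z)=\mathbb Ef(z+\Sigma^{1/2}\gamma)$.

**Lemma B.5.** *Let $f:\mathbb R^2\to[0,1]$ be measurable, and define $\Phi_\Sigma:(\mathbb R^2)^I\to\mathbb R$ by $\Phi_\Sigma(Y)=\sum_{i\in I}f_\Sigma(\Sigma^{1/2}Y_i)$. Then $\|\nabla\Phi_\Sigma\|_2\le\sqrt m$, and $\nabla\Phi_\Sigma$ is $1$-Lipschitz.*

*Proof.* Put $F(y)=\mathbb Ef(\Sigma^{1/2}(y+\gamma))$. For a unit vector $a$, differentiating the Gaussian density gives
$$\partial_aF(y)=\mathbb E\big[f(\Sigma^{1/2}(y+\gamma))\langle\gamma,a\rangle\big],\qquad\partial_a^2F(y)=\mathbb E\big[f(\Sigma^{1/2}(y+\gamma))(\langle\gamma,a\rangle^2-1)\big].$$
Both lie in $[-1,1]$, since $0\le f\le1$. Now sum over the $m$ separate blocks of variables. ∎

Let $\theta:\mathbb Z_n\to[0,1]$ be even, that is, $\theta(-\omega)=\theta(\omega)$. Let $Q_\theta$ be the linear map with $\widehat{Q_\theta h}=\sqrt\theta\,\hat h$, and set
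$$\Gamma(\theta,U)=\frac1n\sum_\omega\theta(\omega)\hat U(\omega)\hat U(\omega)^*.$$
Both are real because $\theta$ is even.

**Lemma B.6.** *Each row of $U*Q_\theta\gamma$ has law $\mathcal N(0,\Gamma(\theta,U))$. Moreover, for every $h\in\mathbb R^n$,*
$$\sum_{i\in I}|(U*Q_\theta h)_i|_\Sigma^2\le\|h\|_2^2\,\max_\omega\theta(\omega)|\hat U(\omega)|_\Sigma^2 .$$

*Proof.* We have $U*Q_\theta\gamma=(Q_\theta U)*\gamma$, so each row has covariance $(Q_\theta U)^\top(Q_\theta U)$. This equals $\Gamma(\theta,U)$ by Parseval's identity. For the inequality, extend the sum to $\mathbb Z_n$, where it equals $n^{-1}\sum_\omega\theta(\omega)|\hat U(\omega)|_\Sigma^2|\hat h(\omega)|^2$. ∎

### B.2 Proof of the Main Theorem

Fix a deterministic $s$-regular family $(U_p)_{p\in P}$, and put
$$X(p)=\sum_{i\in I}f\big((U_p*g)_i\big).$$
Steps 1–5 show that, with probability at least $1-\eta$,
$$\max_{p\in P}|X(p)-\mathbb EX(p)|\le C\sqrt{L_{n,\eta}\,s\,m}.\tag{3}$$
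Step 6 deduces the theorem.

The bound (3) is trivial when $s\ge m$, so assume $1\le s<m\le n$. Set
$$J=\lceil40\Lambda\rceil,\qquad\zeta=(8n)^{-8},\qquad K_0=2^{11}s\Lambda .$$
These satisfy $4J\zeta\le(8n)^{-5}$, $K_0\le(8n)^5$ and $2^J\ge(8n)^{27}$.

**– Step 1. Building a Tree of Partitions.** We construct nested partitions of $P$ at depths $j=0,\dots,J$. A node $v$ at depth $j$ carries a nonempty cell $P_v\subseteq P$, an arbitrary representative $p_v\in P_v$, an even function $\tau_v:\mathbb Z_n\to(0,1]$, and a level $K_v>0$. The value $\tau_v(\omega)$ will be the variance still hidden at frequency $\omega$. We also define
$$\Sigma_v=\Gamma(\tau_v,U_{p_v})+(3J-j)\zeta\,\mathrm{Id}.$$
We maintain the following properties for all $p,q\in P_v$ and all $\omega$:

- **(P1)** $\|\Gamma(\tau_v,U_p)-\Gamma(\tau_v,U_q)\|_{\mathrm{op}}\le\zeta$.
- **(P2)** $\tau_v(\omega)|\hat U_p(\omega)|^2_{\Sigma_v}\le K_v$.
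- **(P3)** $|\hat U_p(\omega)-\hat U_q(\omega)|^2_{\Sigma_v}\le K_v/16$.
- **(P4)** At most $10jn/K_v$ frequencies have $\tau_v(\omega)<1$.

For $p\in P_v$, property (P1) implies
$$\zeta\,\mathrm{Id}\preceq\Sigma_v-\Gamma(\tau_v,U_p)\preceq4J\zeta\,\mathrm{Id},\tag{4}$$
and therefore
$$\frac1n\sum_\omega\tau_v(\omega)|\hat U_p(\omega)|^2_{\Sigma_v}=\operatorname{tr}\big(\Sigma_v^{-1}\Gamma(\tau_v,U_p)\big)\le2 .\tag{5}$$
The entries of $\Gamma(\tau,U_p)$ lie in $[-1,1]$. For any given $\tau$, rounding them to a grid of mesh $\zeta/2$ enforces (P1) with at most $e^{C\Lambda}$ classes.

*Depth zero.* Take $\tau_v\equiv1$ and $K_v=K_0$, and partition $P$ to enforce (P1). Here $\Gamma(\tau_v,U_p)=U_p^\top U_p\preceq\Sigma_v$, so both columns of $U_p\Sigma_v^{-1/2}$ have norm at most one. By (2),
$$|\hat U_p(\omega)|^2_{\Sigma_v}\le2(\sqrt s+3\sqrt\Lambda)^2\le32s\Lambda=K_0/64 .$$
This gives (P2) and (P3), and (P4) is immediate.

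*Children of a node.* Let $v$ have depth $j<J$. Its heavy frequencies are
$$\Omega_v=\Big\{\omega:\ \max_{p\in P_v}\tau_v(\omega)|\hat U_p(\omega)|^2_{\Sigma_v}>K_v/2\Big\}.$$
This set is invariant under $\omega\mapsto-\omega$. By (P3), every $\omega\in\Omega_v$ satisfies
$$\tau_v(\omega)|\hat U_{p_v}(\omega)|^2_{\Sigma_v}\ge\big(2^{-1/2}-1/4\big)^2K_v\ge K_v/5 .$$
Hence $|\Omega_v|\le10n/K_v$ by (5). Let $\tau'$ equal $\tau_v/2$ on $\Omega_v$ and $\tau_v$ elsewhere. By (P2),
$$\tau'(\omega)|\hat U_p(\omega)|^2_{\Sigma_v}\le K_v/2\qquad\text{for all }p\in P_v\text{ and all }\omega.\tag{6}$$
Partition $P_v$ into classes on which (P1) holds for $\tau'$ and
$$|\hat U_p(\omega)-\hat U_q(\omega)|^2_{\Sigma_v}\le K_v/32\qquad\text{for all }\omega.\tag{7}$$
Step 2 does this with few classes. Each class becomes a child $w$ of $v$, with $\tau_w=\tau'$.

We have $\tau_v/2\le\tau_w\le\tau_v$. Applying (P1) at $v$ to $p_v$ and $p_w$ gives $\Sigma_v-\Sigma_w\succeq0$ and $2\Sigma_w-\Sigma_v\succeq(3J-j-3)\zeta\,\mathrm{Id}\succeq0$. That is,
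$$\Sigma_v/2\preceq\Sigma_w\preceq\Sigma_v .\tag{8}$$
Let $\rho_w\in[1,2]$ be the largest eigenvalue of $\Sigma_w^{-1}\Sigma_v$, and define
$$K_w=\rho_wK_v/2\le K_v .$$
Since $|z|^2_{\Sigma_w}\le\rho_w|z|^2_{\Sigma_v}$, the bounds (6) and (7) give (P2) and (P3) at $w$. Property (P4) follows from $|\Omega_v|\le10n/K_v$ and $K_w\le K_v$.

*The leaves.* Both eigenvalues of $\Sigma_w^{-1}\Sigma_v$ are at least one, so $\rho_w\le\det\Sigma_v/\det\Sigma_w$. The determinant is at most $4$ at depth zero, and at least $\zeta^2$ at every node. Hence every leaf $v$ satisfies
$$K_v\le4K_02^{-J}\zeta^{-2}\le(8n)^{-5}.\tag{9}$$
Also $\Sigma_v\preceq3\,\mathrm{Id}$, since this holds at depth zero. So (P2) gives $\operatorname{tr}\Gamma(\tau_v,U_p)\le3(8n)^{-5}$, and (4) then gives
$$\operatorname{tr}\Sigma_v\le5(8n)^{-5}\qquad\text{for every leaf }v.\tag{10}$$

**– Step 2. Counting the Nodes.** Let $v$ have depth $j<J$. For $p\in P_v$, put $V_p=(U_p-U_{p_v})\Sigma_v^{-1/2}$. Use (P3) and (P4) at the frequencies with $\tau_v<1$, and use (5) at those with $\tau_v=1$. This gives
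$$\|V_p\|_F^2=\frac1n\sum_\omega|\hat U_p(\omega)-\hat U_{p_v}(\omega)|^2_{\Sigma_v}\le\frac{10j}{K_v}\cdot\frac{K_v}{16}+8\le C\Lambda .$$
Both columns of $V_p$ satisfy (2). Apply Lemma B.4 to each column with $R^2=C\Lambda$ and $r^2=K_v/64$. The common refinement of the two partitions satisfies (7). After refining further for (P1), the number $d_v$ of children obeys
$$\log d_v\le Cs\Lambda^3/K_v+C\Lambda\le Cs\Lambda^3/K_v,$$
where the last inequality uses $K_v\le K_0$.

Assign a cost $c_v$ to each node. At depth zero, it is the logarithm of the number of depth-zero nodes. For a child $w$ of $v$, put $c_w=c_v+\log d_v$. Levels do not increase along a path, so
$$\sum_{v\text{ at depth }j}e^{-c_v}=1\quad\text{for every }j,\qquad c_wK_v\le Cs\Lambda^4\quad\text{for every child }w\text{ of }v.\tag{11}$$

**– Step 3. Revealing the Gaussian Vector.** Let $\psi_1,\dots,\psi_n$ be the real orthonormal basis of discrete sines and cosines, with $\hat\psi_k$ supported on $\{\pm\omega_k\}$. Using independent standard Brownian motions $b_1,\dots,b_n$, realize $g=\sum_kb_k(1)\psi_k$. For a node $v$, define
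$$g^v=\sum_kb_k\big(1-\tau_v(\omega_k)\big)\psi_k,\qquad\mathcal F_v=\sigma\big(b_k(r):\ r\le1-\tau_v(\omega_k),\ 1\le k\le n\big).$$
The tree is deterministic, and these $\sigma$-fields increase along each path. The vector $g^v$ has the law of $Q_{1-\tau_v}\gamma$. The vector $g-g^v$ is independent of $\mathcal F_v$ and has the law of $Q_{\tau_v}\gamma$. For a child $w$ of $v$, the vector $g^w-g^v$ is independent of $\mathcal F_v$ and has the law of $Q_{\tau_v-\tau_w}\gamma$.

For $p\in P_v$, set
$$Y_v(p)=\big(\Sigma_v^{-1/2}(U_p*g^v)_i\big)_{i\in I},\qquad S_v(p)=\Phi_{\Sigma_v}(Y_v(p))=\sum_{i\in I}f_{\Sigma_v}\big((U_p*g^v)_i\big).$$
By Lemma B.6, $\mathbb E[X(p)\mid\mathcal F_v]$ is the same sum with $\Gamma(\tau_v,U_p)$ in place of $\Sigma_v$. By (4), the two covariances differ by a positive semidefinite matrix of trace at most $8J\zeta$. Since $f$ is $n$-Lipschitz,
$$\big|S_v(p)-\mathbb E[X(p)\mid\mathcal F_v]\big|\le mn\sqrt{8J\zeta}\le1 .\tag{12}$$
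Consequently, for a child $w$ of $v$ and $p\in P_w$,
$$\big|\mathbb E[S_w(p)\mid\mathcal F_v]-S_v(p)\big|\le2 .\tag{13}$$

At depth zero, $g^v=0$. Thus $S_v(p)$ is the same number for all $p\in P_v$, and it is within $1$ of $\mathbb EX(p)$ by (12).

At a leaf $v$, we use $|f(z+z')-f_{\Sigma_v}(z)|\le n(\|z'\|_2+\sqrt{\operatorname{tr}\Sigma_v})$. Each row of $U_p*(g-g^v)$ is centered Gaussian with covariance at most $\Sigma_v$. So (10) gives
$$\|X(p)-S_v(p)\|_{L_t}\le C\sqrt t\qquad\text{for }t\ge2\text{ and }p\in P_v .\tag{14}$$

**– Step 4. Bounding the Increments.** Fix $t\ge2$. We prove two estimates. For a child $w$ of $v$ and $p\in P_w$,
$$\|S_w(p)-S_v(p)\|_{L_t}\le C\sqrt{tmK_v}+2 .\tag{15}$$
For any node $v$ and $p,q\in P_v$,
$$\|S_v(p)-S_v(q)\|_{L_t}\le CJ^{3/2}\sqrt{tmK_v}+4J .\tag{16}$$

*Proof of (15).* Condition on $\mathcal F_v$, and represent $g^w-g^v$ as $Q_{\tau_v-\tau_w}\gamma$. Then $Y_w(p)=y_p+B_p\gamma$, where $y_p$ is fixed and
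$$B_ph=\big(\Sigma_w^{-1/2}(U_p*Q_{\tau_v-\tau_w}h)_i\big)_{i\in I}.$$
Since $\tau_v-\tau_w\le\tau_w$, Lemma B.6 and (P2) give
$$\|B_p\|_{\mathrm{op}}^2\le K_w .\tag{17}$$
By Lemma B.5, $S_w(p)$ is a $\sqrt{mK_w}$-Lipschitz function of $\gamma$. Lemma B.2 and (13) now give (15).

*Proof of (16).* Let $v_0,\dots,v_j=v$ be the path to $v$. Write $K_l,\Sigma_l,\tau_l,\mathcal F_l,Y_l$ for the objects attached to $v_l$. Put
$$\Delta=U_p-U_q,\qquad E_l=S_{v_l}(p)-S_{v_l}(q),\qquad a_l=\|Y_l(p)-Y_l(q)\|_2 .$$
Then $E_0=0$. Since $\Sigma_v\preceq\Sigma_l$ by (8), property (P3) at $v$ gives
$$|\hat\Delta(\omega)|^2_{\Sigma_l}\le K_v\qquad\text{for all }\omega\text{ and all }l\le j .\tag{18}$$
By Lemma B.6 and (18), $a_l$ is distributed as a $\sqrt{K_v}$-Lipschitz function of a standard Gaussian vector. By the same lemma and (P4),
$$\mathbb Ea_l^2=\frac mn\sum_\omega(1-\tau_l(\omega))|\hat\Delta(\omega)|^2_{\Sigma_l}\le\frac{10JmK_v}{K_l}.$$
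Hence Lemma B.2 gives
$$\|a_l\|_{L_t}\le C\sqrt{K_v}\Big(\sqrt{Jm/K_l}+\sqrt t\Big).\tag{19}$$
We claim that, for $1\le l\le j$,
$$\|E_l-E_{l-1}\|_{L_t}\le C\sqrt{JtmK_v}+4 .\tag{20}$$

Suppose first that $tK_l\ge m$, so that also $tK_{l-1}\ge m$. Lemma B.5 gives $|E_l|\le\sqrt m\,a_l$ and $|E_{l-1}|\le\sqrt m\,a_{l-1}$. By (19), both have $L_t$ norm at most $C\sqrt{JtmK_v}$, which proves (20).

Suppose now that $tK_l<m$. Condition on $\mathcal F_{l-1}$, and use the representation from the proof of (15), with the same $\gamma$ for $p$ and $q$. Writing $\Phi=\Phi_{\Sigma_l}$, we have $E_l=\Phi(y_p+B_p\gamma)-\Phi(y_q+B_q\gamma)$. Its gradient in $\gamma$ is
$$B_p^\top\big(\nabla\Phi(Y_l(p))-\nabla\Phi(Y_l(q))\big)+(B_p-B_q)^\top\nabla\Phi(Y_l(q)).$$
Here $\|B_p\|^2_{\mathrm{op}}\le K_l$ by (17), and $\|B_p-B_q\|^2_{\mathrm{op}}\le K_v$ by (18) and Lemma B.6. By Lemma B.5, the gradient has norm at most $\sqrt{K_l}\,a_l+\sqrt{mK_v}$. Apply Lemma B.2 conditionally, raise to the power $t$, and take expectations. With (19), this gives
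$$\big\|E_l-\mathbb E[E_l\mid\mathcal F_{l-1}]\big\|_{L_t}\le C\sqrt{tK_v}\Big(\sqrt{Jm}+\sqrt{tK_l}+\sqrt m\Big)\le C\sqrt{JtmK_v}.$$
By (13), $|\mathbb E[E_l\mid\mathcal F_{l-1}]-E_{l-1}|\le4$. This proves (20) in the second case. Summing (20) over $l$ proves (16).

**– Step 5. Combining the Increments.** For a child $w$ of $v$, define $\xi_w=S_w(p_w)-S_v(p_v)$. Adding and subtracting $S_v(p_w)$, we obtain from (15) and (16)
$$\|\xi_w\|_{L_t}\le CJ^{3/2}\big(\sqrt{tmK_v}+1\big).$$
For $p\in P$ with leaf $v$, define $\xi'_p=X(p)-S_v(p_v)$. By (9), (14) and (16),
$$\|\xi'_p\|_{L_t}\le CJ^{3/2}\sqrt t .$$

Let $\kappa=2+\log((J+1)/\eta)$. Markov's inequality gives $\mathbb P\{|\xi|>e\|\xi\|_{L_t}\}\le e^{-t}$. Use it with $t=c_w+\kappa$ for $\xi_w$, and with $t=s+\kappa$ for $\xi'_p$. By (11) and $|P|\le e^s$, the total failure probability is at most $(J+1)e^{-\kappa}\le\eta$. By (11) and $K_v\le K_0$,
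$$(c_w+\kappa)K_v\le Cs\Lambda\big(\Lambda^3+\log(1/\eta)\big).$$
So, outside the failure event, all the variables $\xi_w$ and $\xi'_p$ are bounded in absolute value by
$$C\Lambda^2\sqrt{sm\big(\Lambda^3+\log(1/\eta)\big)}.$$
If $v_0,\dots,v_J$ is the path of $p$, then
$$X(p)-\mathbb EX(p)=\xi'_p+\sum_{j=1}^J\xi_{v_j}+\big(S_{v_0}(p_{v_0})-\mathbb EX(p)\big).$$
The last term is at most $1$ in absolute value, by Step 3. Since $J\le C\Lambda$, this proves (3).

**– Step 6. Passing to the Set $T$.** Let $T_0\subseteq T$ be an $n^{-2}$-net of size $N$. Condition on a matrix $D$ for which the conclusion of Lemma B.3 holds, so that $s\le C\log(N/\eta)$. For $p=(x,y)$, the pair $(U_p*g)_i=((Ax)_i,(Ay)_i)$ has the law of $(\langle\gamma,x\rangle,\langle\gamma,y\rangle)$. Thus (3), applied with $\eta/3$ and divided by $m$, proves the theorem on $T_0$.

With probability at least $1-\eta/3$, we also have $\|g\|_2\le\sqrt n+\sqrt{2\log(3/\eta)}$. Moving $x$ to its nearest net point changes each $(Ax)_i$ by at most $n^{-2}\|g\|_2$. Moving both $x$ and $y$ therefore changes the empirical average by at most $\sqrt2\|g\|_2/n$, and the expectation by at most $\sqrt2/n$. Since $m\le n$, both errors are absorbed in the stated bound. ∎

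## C Proof of Theorem 4.2

Let $E=\{z\in\mathbb R^2:\operatorname{sign}z_1\ne\operatorname{sign}z_2\}$, and define
$$f^+(z)=\max\{0,\,1-n\operatorname{dist}(z,E)\},\qquad f^-(z)=\min\{1,\,n\operatorname{dist}(z,E^c)\}.$$
These functions are $n$-Lipschitz, take values in $[0,1]$, and satisfy $f^-\le\mathbf 1_E\le f^+$. All three agree when $\min(|z_1|,|z_2|)\ge1/n$.

For unit vectors $x,y$, the pair $(\langle\gamma,x\rangle,\langle\gamma,y\rangle)$ has standard normal coordinates. It therefore violates the last condition with probability at most $2/n$. By Lemma 3.1, the expectations of $f^+$ and $f^-$ at this pair are both within $2/n$ of $\mathcal D_G(x,y)$. Moreover,
$$\mathcal D_H(\phi_I(x),\phi_I(y))=\frac1m\sum_{i\in I}\mathbf 1_E\big((Ax)_i,(Ay)_i\big).$$
Applying Theorem 4.1 to $f^+$ and $f^-$, each with failure probability $\eta/2$, completes the proof. ∎

## D Proof of Proposition 4.1

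If $x=\pm y$, the Hamming distance is almost surely constant. Otherwise, let the columns of $V\in\mathbb R^{n\times2}$ be an orthonormal basis of the span of $x$ and $y$. Denote the rows of $V$ by $V_k\in\mathbb R^2$ and the diagonal of $D$ by $\varepsilon$.

Condition on $D$ and $I$. The vectors $Z_i=((DV)*g)_i$ are jointly Gaussian, each is standard, and
$$R_r=\mathbb E\big[Z_iZ_{i+r}^\top\mid D\big]=\sum_k\varepsilon_k\varepsilon_{k+r}V_kV_{k+r}^\top .$$
The Hamming distance equals $m^{-1}\sum_{i\in I}\chi(Z_i)$, where $\chi(z)$ indicates that $\langle z,V^\top x\rangle$ and $\langle z,V^\top y\rangle$ have different signs. The function $\chi$ is even almost everywhere. It has mean $\alpha$ and variance $\alpha(1-\alpha)$.

Apply separate orthogonal transformations to $Z_i$ and $Z_{i+r}$ so that their cross-covariance becomes $\operatorname{diag}(\rho_1,\rho_2)$, where $\rho_1,\rho_2$ are the singular values of $R_r$. Let $\beta_{ab}$ and $\beta'_{ab}$ be the coefficients of the two transformed copies of $\chi$ in the orthonormal Hermite basis. Both copies are even, so the coefficients with $a+b=1$ vanish. By Mehler's formula and the Cauchy–Schwarz inequality,
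$$\big|\operatorname{Cov}(\chi(Z_i),\chi(Z_{i+r})\mid D)\big|=\Big|\sum_{a+b\ge2}\beta_{ab}\beta'_{ab}\rho_1^a\rho_2^b\Big|\le\alpha(1-\alpha)\|R_r\|_F^2 .$$
For $r\ne0$, each unordered pair $\{k,k+r\}$ appears at most twice in the sum defining $R_r$. Sign products over different pairs are orthogonal. Hence
$$\sum_{r\ne0}\mathbb E\|R_r\|_F^2\le2\sum_{r,k}\|V_k\|_2^2\|V_{k+r}\|_2^2=8 .$$
The conditional mean of the Hamming distance is $\alpha$ for every $D$ and $I$. Its variance is therefore the expected conditional variance, which is at most $\alpha(1-\alpha)(1+8)/m$. ∎

## E Proof of Proposition 4.2

Let $x_0$ and $y_0$ be the normalized indicator vectors of $\{0,\dots,2k-1\}$ and $\{2k,\dots,4k-1\}$. Put $W_i=\sum_{a=i-2k+1}^ig_a$. Then
$$(g*x_0)_i=\frac{W_i}{\sqrt{2k}},\qquad(g*y_0)_i=\frac{W_{i-2k}}{\sqrt{2k}}.$$
Let $\mathcal E$ be the event that $W_i>0$ for all $-2k\le i<m$. On this event, $g*x_0$ and $g*y_0$ have the same signs on $I$, although $\mathcal D_G(x_0,y_0)=1/2$.

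Consider $k$ consecutive indices $i_0\le i<i_0+k$. Each $W_i$ is the sum of three terms: the common block $g_{i_0-k+1}+\dots+g_{i_0}$, a partial sum of at most $k$ entries to its left, and a partial sum of at most $k$ entries to its right. The three blocks are disjoint because $n\ge4k$.

By Kolmogorov's maximal inequality, all partial sums on a given side are at most $2\sqrt k$ in absolute value with probability at least $3/4$. Independently, the common block exceeds $4\sqrt k$ with constant probability. Thus all $k$ sums $W_i$ are positive with probability at least $c$.

The event $\mathcal E$ contains an intersection of at most $m/k+3$ events of this type, each increasing in $g$. Increasing events of independent variables are positively correlated, by Harris's inequality [11]. Therefore $\mathbb P(\mathcal E)\ge c^{m/k+3}$.

For (a), take $T=\{x_0,y_0\}$. With probability $2^{-4k}$, independently of $g$, we have $Dx_0=x_0$ and $Dy_0=y_0$.

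For (b), let $T$ consist of all vectors obtained from $x_0$ or $y_0$ by changing signs of coordinates. For every $D$, this set contains the orthogonal pair $Dx_0,Dy_0$, whose codes coincide on $\mathcal E$. ∎

## F Proof of Theorem 5.1

Apply Theorem 4.2 to the full row set $\mathbb Z_n$. With probability at least $1-\eta/2$, the distortion of $\phi_{\mathbb Z_n}$ on $T$ is at most $C\sqrt{L_{n,\eta}\log(N/\eta)/n}$.

Now condition on $(g,D)$. For each pair $x,y$, the distance $\mathcal D_H(\phi_I(x),\phi_I(y))$ is the mean of $m$ samples drawn without replacement from $n$ numbers in $\{0,1\}$. The population mean is $\mathcal D_H(\phi_{\mathbb Z_n}(x),\phi_{\mathbb Z_n}(y))$. By Hoeffding's inequality for sampling without replacement [12], the two means differ by more than $r$ with probability at most $2e^{-2mr^2}$.

Take $r=\sqrt{\log(2N^2/\eta)/(2m)}$. A union bound over at most $N^2/2$ pairs gives failure probability at most $\eta/2$. The triangle inequality completes the proof. ∎
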